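# SELF-MODELING REGRESSION WITHOUT SMOOTHNESS: MINIMAX RISK AND POINT–CURVE INCIDENCES

Claude

*Autonomous unpublished manuscript*

We consider the model $Y_{ij}=f(t_j,\theta_i)+\text{error}$, $i=1,\dots,n$, $j=1,\dots,T$, with a common design and independent Gaussian errors. The parameters $\theta_i$, the parameter space and the continuous function $f$ are all unknown. It is only assumed that $0\le f\le1$ and that, for a known $d\ge2$, any $d$ points of a curve determine its parameter. Least squares over this entire class, with no sieve or penalty, is shown to be minimax for the mean squared error at the design points, up to a logarithmic factor. Up to the same factor, the minimax risk equals a normalized maximal number of incidences between points and curves in the plane. For $d=2$ this gives the rate $T^{-1}+n^{-2/3}+(nT)^{-1/3}$, whose last term comes from the Szemerédi–Trotter theorem. For every $d$, and again up to logarithms, $T^d$ curves are necessary and sufficient for the parametric rate $T^{-1}$. For $d\ge3$ the explicit upper and lower bounds do not always agree below this threshold.

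*AMS subject classifications.* Primary 62J02; secondary 62G08, 62C20, 52C10.

*Key words and phrases.* Nonlinear regression, identifiability, least squares, minimax rate, incidences.

**1. Introduction.** In a longitudinal study, $n$ individuals are often measured at the same times $t_1<\dots<t_T$ in a compact interval $J$. A standard description of such data is

$$Y_{ij}=f(t_j,\theta_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T. \tag{1}$$

Here $f$ is shared by the population, and $\theta_i\in\mathscr R$ describes the $i$th individual. Self-modeling nonlinear regression (SEMOR), introduced by Lawton, Sylvestre and Maggio (1972), estimates both from the data.

Kneip and Gasser (1988) proved consistency of SEMOR as $\min\{n,T\}\to\infty$. They require that a curve determine its parameter, which they call individual identifiability. They also require that $f$ lie in a known compact class, so that some degree of smoothness has to be specified. Least squares over a whole infinite-dimensional class is set aside as unreasonable and replaced by a sieve. Later theory for the shape-invariant model [Kneip and Engel (1995)] likewise rests on smoothing.

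We ask how much can be estimated from individual identifiability alone. We take it in a quantitative form that is familiar from $d$-parameter families: *any $d$ points of a curve determine its parameter.* Nothing is assumed about the form or the modulus of continuity of $f$. A single curve may thus be any continuous function with values in $[0,1]$, and it cannot be estimated from its own observations.

Nevertheless, with Gaussian errors the sample of curves can be estimated at the design points at a polynomial rate, and unrestricted least squares is optimal up to a logarithmic factor. The risk is governed by a geometric quantity: how often curves that meet pairwise at most $d-1$ times can pass through the points of a grid.

The closest statistical result is that of Flammarion, Mao and Rigollet (2019). Their monotone seriation model is the case of curves that never cross, and its rate is $T^{-1}+n^{-2/3}$ up to logarithms. Hütter, Mao, Rigollet and Robeva (2020) treat Monge matrices, in which differences of rows are monotone. In both settings one ordering of the individuals serves for all times, and the model is a union of convex sets indexed by permutations. Here the ordering changes with time. Gao, Lu and Zhou (2015) estimate an unknown function of latent parameters under Hölder conditions.

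On the combinatorial side, Ackerman, Keszegh and Pálvölgyi (2020) relate binary matrices with few alternations to curves with few intersections. Fox, Pach and Suk (2024) generate exponentially many configurations by perturbing curves at their incidences, and our lower bounds use this device. The main new step is a converse (Lemmas A–C): incidences also bound the metric entropy of the model, so they account for all of the statistical difficulty.

Section 2 describes the model and Section 3 the estimator. Section 4 gives a slower estimator that is easy to compute. The main results are in Section 5, and all proofs are in the Appendix.

**2. Model identification.** We work under the following conditions.

ASSUMPTION 1. The $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$. The $\theta_i$ are arbitrary fixed elements of $\mathscr R$.

By conditioning, all upper bounds extend to random $\theta_i$ that are independent of the errors.

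DEFINITION 1. For $d\ge2$, let $M_d$ be the class of all continuous functions $f:J\times\mathscr R\to[0,1]$, with $\mathscr R$ any subset of a Euclidean space, such that for $\theta\ne\vartheta$ the curves $f(\cdot,\theta)$ and $f(\cdot,\vartheta)$ agree at no more than $d-1$ points. Let $M_d^\infty$ be the subclass in which $\mathscr R=[0,1]^d$ and $f$ is infinitely differentiable.

This is the uniqueness half of the classical notion of a unisolvent family [Tornheim (1950)].

EXAMPLE 1. The shape-invariant model $z((t-\theta^{(1)})/\theta^{(2)})$, $\theta^{(2)}>0$, is in $M_2$ for every continuous, strictly monotone $z:\mathbb R\to[0,1]$.

EXAMPLE 2. The growth model $\theta^{(1)}(1+\exp(\theta^{(3)}-\theta^{(2)}t))^{-1/\lambda}$, with $0<\theta^{(1)}\le1$ and $\theta^{(2)}>0$, is in $M_3$ for each $\lambda>0$. Indeed, a nonzero combination of three real exponentials has at most two zeros.

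EXAMPLE 3. Let $f\in M_d$, and let $\psi:J\times[0,1]\to[0,1]$ be continuous and strictly increasing in its second argument. Then $\psi(t,f(t,\theta))$ is in $M_d$. The response may therefore be recorded on a different, unknown scale at each time.

We use the following notation.

(a) $A=(f(t_j,\theta_i))$ is the $n\times T$ matrix of means, with rows $A_i$, and $f(\theta):=(f(t_j,\theta))_{j\le T}$.

(b) $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|v\|_1:=T^{-1}\sum_j|v_j|$.

(c) $\nu:=\min\{n,T\}$ and $L:=\log(e\nu)$.

(d) $c$ and $C$ are positive constants that depend only on $d$ and $\sigma$ and may change from line to line.

STATEMENT OF THE PROBLEM. *Determine the order of*

$$R_d(n,T):=\inf_{\tilde A}\ \sup_{f\in M_d,\ \theta_1,\dots,\theta_n}\ \frac1{nT}E|\tilde A-A|^2,$$

*where the infimum is over all estimators, and decide whether least squares attains it.*

The same quantity with $M_d^\infty$ in place of $M_d$ is denoted by $R_d^\infty(n,T)$.

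REMARK. If we only required distinct parameters to give distinct curves, every matrix in $[0,1]^{n\times T}$ with distinct rows could occur, and the risk would not tend to 0. The common design is also needed. With $nT$ distinct design points, a single continuous curve can take arbitrary values at all of them.

The class $M_d$ is invariant under homeomorphic changes of parameter, so $f$ and $\theta_i$ are meaningful only after normalization. One normalizing condition serves the whole class. For $v\in\mathbb R^T$ put

$$\mu(v):=\Big(\frac1T\sum_{j=1}^T(j/T)^lv_j\Big)_{l=0,\dots,d-1}.$$

Sign changes of a vector are always counted after deleting its zeros.

PROPOSITION 1. *If $v,v'\in[0,1]^T$ and $v-v'$ has at most $d-1$ sign changes, then*

$$\|v-v'\|_1\le C|\mu(v)-\mu(v')|^{1/d}.$$

For $T\ge d$ and $f\in M_d$, the map $\theta\mapsto\mu(f(\theta))$ is therefore injective. We may relabel the curves so that

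$$\theta=\mu(f(\theta)),\qquad\text{for all }\theta\in\mathscr R. \tag{2}$$

In this parametrization $f(\theta)$ is Hölder continuous in $\theta$, uniformly over $M_d$. No such bound holds in $t$.

**3. The least-squares approach.** Let $\mathscr A=\mathscr A_d(n,T)$ be the set of matrices in $[0,1]^{n\times T}$ in which the difference of any two rows has at most $d-1$ sign changes.

PROPOSITION 2. *$\mathscr A$ is the closure of the set of mean matrices generated by $M_d$.*

DEFINITION 2. The "unrestricted SEMOR estimates" are obtained as follows.

(i) Let $\hat A$ be a measurable minimizer of $|Y-A'|^2$ over $A'\in\mathscr A$.

(ii) Put $\hat\theta_i:=\mu(\hat A_i)$. For given $\theta$, put $\hat f(\theta):=\hat A_i$, where $i$ minimizes $|\hat\theta_i-\theta|$.

A minimizer exists because $\mathscr A$ is compact. The next result shows that it suffices to study $\hat A$.

PROPOSITION 3. *Let $f\in M_d$ satisfy* (2), *and put $\Delta^2:=|\hat A-A|^2/(nT)$. Then $n^{-1}\sum_i|\hat\theta_i-\theta_i|^2\le d\Delta^2$. Moreover, for $\delta,\eta>0$,*

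$$\|\hat f(\theta)-f(\theta)\|_1\le C(\delta+\Delta/\sqrt\eta)^{1/d}$$

*for every $\theta\in\mathscr R$ that has at least $\eta n$ of the $\theta_i$ within distance $\delta$.*

**4. The computation of estimates.** Suppose the ordering of the individuals at each time is given. Then step (i) of Definition 2 reduces to $T$ isotonic regressions. The search over orderings is the hard part, and we know of no polynomial-time algorithm for it.

A polynomial rate is nevertheless available from one singular value decomposition, in the manner of Chatterjee (2015). This estimator does not need to know $d$.

PROPOSITION 4. *Let $\hat A^0$ be a best approximation of $Y$ of rank at most $\lceil\nu^{2/3}\rceil$. Under Assumption 1,*

$$\sup_{A\in\mathscr A}\frac1{nT}E|\hat A^0-A|^2\le C\nu^{-1/3}.$$

**5. Consistency and rates of convergence.** The risk will be expressed through the following numbers.

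DEFINITION 3. Consider continuous functions $g_1,\dots,g_r$ on $\mathbb R$ such that any two of them agree at no more than $d-1$ points and cross at each such point. An "incidence" is a pair $(i,j)$ with $j\in\{1,\dots,T\}$ and $g_i(j)\in\{1,\dots,m\}$. Let $I_d(r,T,m)$ be the largest possible number of incidences, and put

$$K=K_d(n,T):=\max_{m\in\mathbb N,\ m^2\le n}I_d(\lfloor n/m^2\rfloor,T,m).$$

Concurrent lines and horizontal lines give the first inequality in

$$\max\{n,T\}=nT/\nu\le K\le nT. \tag{3}$$

THEOREM 1. *Let Assumption 1 hold and let $d\ge2$. For all $n$, $T$ and all common designs,*

$$c\,\frac{K_d(n,T)}{nT}\ \le\ R_d(n,T)\ \le\ \sup_{A\in\mathscr A}\frac{E|\hat A-A|^2}{nT}\ \le\ CL^4\,\frac{K_d(n,T)}{nT}.$$

For explicit rates, write

$$\Psi(\alpha):=\frac1T+\frac1{n^{2/3}}+\frac1T\Big(\frac{T^d}n\Big)^{\alpha}.$$

THEOREM 2. *Under the conditions of Theorem 1,*

$$c\,\Psi\Big(\frac2{d(d+1)}\Big)\le R_d^\infty(n,T)\le R_d(n,T)\le\sup_{A\in\mathscr A}\frac{E|\hat A-A|^2}{nT}\le CL^4\,\Psi\Big(\frac1{2d-1}\Big).$$

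The following consequences are immediate.

COROLLARY 1. *Under the conditions of Theorem 1:*

(a) *The maximal risk of $\hat A$ is at most $CL^4\nu^{-d/(2d-1)}$. It tends to 0 whenever $\min\{n,T\}\to\infty$.*

(b) *For $d=2$, both minimax risks lie between $c$ and $CL^4$ times*

$$T^{-1}+n^{-2/3}+(nT)^{-1/3}.$$

(c) *If $n\ge T^d$, both minimax risks lie between $c/T$ and $C\log^4(eT)/T$. If $n\le T^d/x$ for some $x\ge1$, both are at least $cx^{2/(d(d+1))}/T$.*

REMARKS. (a) For $d=2$ there are three regimes. Up to logarithms, the rate is $n^{-2/3}$ for $n\le T$, it is $(nT)^{-1/3}$ for $T\le n\le T^2$, and it is $T^{-1}$ for $n\ge T^2$. One crossing per pair of curves is thus more costly than none only in the middle range.

(b) The rate $T^{-1}$ is that of regular nonlinear regression with known $f$. Corollary 1(c) says how many individuals make up for not knowing the model.

(c) The lower bound of Theorem 1 uses the freedom to choose $\mathscr R$. That of Theorem 2 does not: it holds for smooth models with exactly $d$ parameters, as long as no bound on the derivatives is imposed.

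(d) For $d\ge3$ the exponents in Theorem 2 differ, and we do not close this gap. By Theorem 1, closing it is equivalent, up to logarithms, to determining $K_d(n,T)$. This is a problem of combinatorial geometry; see Pach and Sharir (1998) and Suk and Zhou (2026).

**6. Conclusions.** For bounded curves observed on a common design with Gaussian errors, self-modeling needs neither a structural form nor a known degree of smoothness. It is enough that $d$ points determine an individual. Least squares then pools information across individuals without any tuning. The price of not knowing the model is measured by an incidence number.

Three questions remain: whether the logarithmic factor can be removed, what the order of $K_d$ is for $d\ge3$, and whether the optimal rate can be reached in polynomial time.

## APPENDIX

PROOF OF PROPOSITION 1. We quantify a standard argument for Chebyshev systems [Karlin and Studden (1966)]. Put $D:=v-v'$. Choose $s\le d-1$ points $\tau_l\in(0,1)$ of the form $(j+\frac12)/T$, and a sign, so that $p(x):=\pm\prod_{l\le s}(x-\tau_l)$ satisfies $p(j/T)D_j\ge0$ for all $j$. The absolute values of the coefficients of $p$ sum to at most $2^{d-1}$. Hence

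$$\frac1T\sum_j|p(j/T)|\,|D_j|\le2^{d-1}|\mu(D)|.$$

Let $0<u\le1$. For each $l$, at most $4uT$ indices satisfy $|j/T-\tau_l|<u$. At all remaining indices $|p(j/T)|\ge u^{d-1}$. Therefore

$$\|D\|_1\le4(d-1)u+2^{d-1}u^{1-d}|\mu(D)|.$$

If $0<|\mu(D)|\le1$, take $u=|\mu(D)|^{1/d}$. If $\mu(D)=0$, let $u\to0$. If $|\mu(D)|>1$, use $\|D\|_1\le1$. □

PROOF OF PROPOSITION 2. Mean matrices lie in $\mathscr A$ by the intermediate value theorem. The set $\mathscr A$ is closed, since having at least $d$ sign changes is an open condition.

Conversely, let $A\in\mathscr A$. Let $\rho_{ij}$ be the rank of row $i$ when the rows are ordered lexicographically by

$$(A_{ij},A_{i,j-1},\dots,A_{i1},A_{i,j+1},\dots,A_{iT},i).$$

For unequal rows, $\rho_{ij}-\rho_{i'j}$ has the sign of the last nonzero entry of $A_i-A_{i'}$ at or before $j$. If there is none, it has the sign of the first nonzero entry. For equal rows its sign is constant. Consequently,

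$$A_{ij}<A_{i'j}\ \Rightarrow\ \rho_{ij}<\rho_{i'j},\qquad\text{and }(\rho_{ij}-\rho_{i'j})_j\text{ has at most }d-1\text{ sign changes.} \tag{4}$$

For $0<\eta<1$, interpolate the rows of $(1-\eta)A+\eta\rho/n$ linearly between the design points, and continue them as constants. By (4) this is a model in $M_d$ with $\mathscr R=\{1,\dots,n\}$. Now let $\eta\to0$. □

PROOF OF PROPOSITION 3. Put $\Delta_i:=\|\hat A_i-A_i\|_1\le1$. Then $|\hat\theta_i-\theta_i|\le\sqrt d\,\Delta_i$ and $n^{-1}\sum_i\Delta_i^2\le\Delta^2$, which gives the first assertion.

For the second, there is a $k$ with $|\theta_k-\theta|\le\delta$ and $\Delta_k\le\Delta/\sqrt\eta$. The index $i$ defining $\hat f(\theta)$ satisfies

$$|\hat\theta_i-\hat\theta_k|\le2|\hat\theta_k-\theta|\le2(\delta+\sqrt d\,\Delta_k).$$

Apply Proposition 1 to the first and last terms of the bound

$$\|\hat f(\theta)-f(\theta)\|_1\le\|\hat A_i-\hat A_k\|_1+\Delta_k+\|A_k-f(\theta)\|_1.\qquad\square$$

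PROOF OF PROPOSITION 4. We first show that for every $s\in\mathbb N$ there is a matrix $A'$ of rank at most $Cs^2$ with $|A-A'|^2\le3nT/s$. We may assume $s\le n$. Put $w:=\lfloor n/s\rfloor\ge n/(2s)$.

Let $U_u(j)$ be the set of the $u$ rows with the largest ranks $\rho_{ij}$, and put

$$v_u:=\sum_{j\ge2}\#\big(U_u(j)\,\triangle\,U_u(j-1)\big).$$

Pass from each ranking to the next by a shortest sequence of adjacent transpositions. Each transposition changes one set $U_u$ by two elements, and by (4) each pair is transposed at most $d-1$ times. Hence $\sum_uv_u\le dn^2$.

In each of the $\lfloor n/w\rfloor\le2s$ intervals $((h-1)w,hw]$, select an integer $u$ with minimal $v_u$. For each selected $u$, retain $U_u(1)$, and retain $U_u(j)$ whenever it differs from the last retained set in at least $w$ elements. At most $2s+dn^2/w^2\le Cs^2$ sets are retained. Every $U_{u'}(j)$, $0\le u'\le n$, differs from one of them in at most $3w$ elements.

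By (4), column $j$ of $A$ is a convex combination of the indicators of the sets $U_{u'}(j)$. It thus lies within squared distance $3w$ of the span of the retained indicators. This proves the claim.

Now let $r=\lceil\nu^{2/3}\rceil$. By the claim, some $A'$ of rank at most $r$ satisfies $|A-A'|^2\le CnT/\sqrt r$; for bounded $r$ one may take $A'=0$. From $|Y-\hat A^0|\le|Y-A'|$ we get

$$|\hat A^0-A|^2\le|A'-A|^2+2\sqrt{2r}\,\|\varepsilon\|_{\rm op}\,|\hat A^0-A'|.$$

Hence $|\hat A^0-A|^2\le C(|A'-A|^2+r\|\varepsilon\|_{\rm op}^2)$. Since $E\|\varepsilon\|^2_{\rm op}\le C\max\{n,T\}$ [Vershynin (2018), Section 4.4], the risk is at most $C(r^{-1/2}+r/\nu)$. □

Three lemmas precede the proof of Theorem 1. A "block partition" is a partition of $\{1,\dots,T\}$ into intervals $B$. We write $A_{iB}$ for the restriction of row $i$ to $B$.

LEMMA A. *Let $A\in\mathscr A_d(r,T)$ and $m\in\mathbb N$, and fix a block partition. For each block $B$, let $S_B$ be a set of rows such that $|A_{iB}-A_{i'B}|>1/m$ for distinct $i,i'\in S_B$. Then*

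$$\sum_B\#S_B\le I_d(r,T,m).$$

PROOF. We construct curves with one incidence for each pair $(i,B)$, $i\in S_B$. Let $\rho$ be the ranks in (4).

STEP 1. *Groups.* Fix a block $B$ of length $\tau$. Write $i\prec i'$ if $\rho_{ij}<\rho_{i'j}$ for all $j\in B$. This is a partial order. With $s_i:=\sum_{j\in B}A_{ij}$, the relation $i\prec i'$ implies $s_i\le s_{i'}$.

Divide $[0,\tau]$ into $m\tau$ consecutive bins of length $1/m$, and assign row $i$ to the bin containing $s_i$. Call the members of $S_B$ in one bin a group. Two members of a group satisfy

$$|s_i-s_{i'}|\le\frac1m<\sum_{j\in B}|A_{ij}-A_{i'j}|.$$

Their difference therefore takes both signs on $B$, and they are incomparable under $\prec$.

STEP 2. *Two orderings per block.* Define a total order $\pi_B^-$ as follows. Order the rows by bins. Within a bin, put first the rows that are $\prec$ some member of its group, then the group, and then the other rows. These three parts are disjoint by Step 1. Within each part, use the ranks in the first column of $B$.

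This order extends $\prec$. Indeed, if $i\prec i'$ lie in one bin and $i'$ is in the first or second part, then $i$ is in the first part. Each group is consecutive in $\pi_B^-$. Let $\pi_B^+$ be obtained by reversing every group.

For any two rows there are columns $j^-\le j^+$ in $B$ whose ranks order them as $\pi_B^-$ and $\pi_B^+$ do, respectively. If the rows are in one group, take the first column and a column with the opposite order. Otherwise $\pi_B^-$ and $\pi_B^+$ agree on the pair. Since $\pi_B^-$ extends $\prec$, some column agrees with both.

By (4), any two rows thus change order at most $d-1$ times along the sequence $\pi_{B_1}^-,\pi_{B_1}^+,\pi_{B_2}^-,\pi_{B_2}^+,\dots$, where the blocks are listed from left to right.

STEP 3. *The curves.* Distribute the at most $m\tau$ nonempty groups of $B$ over its $\tau$ columns, at most $m$ to a column. For $j\in B$, let $\pi_j^-$ be $\pi_B^-$ with the groups of the earlier columns of $B$ reversed. Let $\pi_j^+$ have the groups of column $j$ reversed as well.

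Let $g_i(j\pm\frac13)$ be the position of $i$ in $\pi_j^\pm$. Choose the values $g_i(j)$ nondecreasing along $\pi_j^-$, so that each group of column $j$ has a common value in $\{1,\dots,m\}$ and there are no other ties. Interpolate linearly, and continue the functions as constants.

Two of these curves meet exactly where their order changes. So they meet at most $d-1$ times and cross each time. Every $i\in S_B$ has an incidence in a column of $B$. □

LEMMA B. *Let $A\in\mathscr A$ and $k\in\mathbb N$, and fix a block partition. There are nonempty sets of rows $Z_B$ such that, with $\delta_{iB}:=\min_{z\in Z_B}|A_{iB}-A_{zB}|$,*

$$\sum_B\#Z_B\le CkKL,\qquad\sum_B\sum_{i=1}^n\delta_{iB}^2\le\frac{CKL}k,\qquad\max_B\#Z_B\le(ek\nu)^C.$$

PROOF. Let $m$ run through $1,2,4,\dots,\bar m$, where $\bar m$ is the largest power of 2 with $\bar m^2\le\nu$. Fix $m$ and put $r:=\lfloor n/m^2\rfloor\ge n/(2m^2)$. Cutting the grid into $k$ horizontal strips gives

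$$I_d(r,T,km)\le kI_d(r,T,m)\le kK. \tag{5}$$

We use a sampling argument of the kind found in Clarkson and Shor (1989). Say that two rows are far on $B$ if their distance on $B$ exceeds $1/(km)$. Let $i_1,\dots,i_n$ be a uniformly random ordering of the rows, and let $U:=\{i_1,\dots,i_r\}$.

By Lemma A and (5), there are at most $kK$ pairs $(i,B)$ with $i\in U$ far on $B$ from all other rows of $U$. Exchangeability gives

$$\sum_BP(i_r\text{ is far on }B\text{ from each of }i_1,\dots,i_{r-1})\le kK/r.$$

If $r<n$, the same holds with $i_{r+1}$ in place of $i_r$. Call $(i,B)$ exceptional if $i$ is far on $B$ from every row of $U$. The expected number of exceptional pairs is then at most $nkK/r\le2m^2kK$. If $r=n$, which is the case for $m=1$, there are none. Fix a set $U$ with at most $2m^2kK$ exceptional pairs.

In each block choose a maximal set $Z_{B,m}\subset U$ of mutually far rows. Lemma A and (5) give $\sum_B\#Z_{B,m}\le kK$. The sets $Z_B:=\bigcup_mZ_{B,m}$ therefore satisfy the first assertion.

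By maximality, $\delta_{iB}\le2/(km)$ for every pair that is not exceptional at level $m$. In particular, $\delta_{iB}\le2/k$ always. Since $\bar m^2>\nu/4$, we obtain from (3)

$$\sum_{B,i}\delta_{iB}^2\le\sum_{m=2,4,\dots,\bar m}\Big(\frac4{km}\Big)^22m^2kK+nT\Big(\frac2{k\bar m}\Big)^2\le\frac{CKL}k.$$

The third assertion is trivial if $\nu=n$, so let $\nu=T$. Two far rows differ in some column by more than $1/(km\sqrt T)\ge1/(kT)$. They thus define different sets

$$\{(j,h):1\le j\le T,\ 1\le h\le kT,\ A_{ij}\ge h/(kT)\}.$$

These sets shatter no $d+1$ points. Two points in one column cannot be shattered, and for $d+1$ points in distinct columns the two alternating subsets would give $d$ sign changes. By the lemma of Sauer (1972), a family of subsets of an $N$-point set that shatters no $d+1$ points has at most $(N+1)^d$ members. Hence $\#Z_{B,m}\le(kT^2+1)^d$, and the assertion follows. □

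LEMMA C. *For every $k\in\mathbb N$, the set $\mathscr A$ can be covered by at most $\exp\{CkKL^2\log(ek\nu)\}$ Euclidean balls of radius $C(KL^3/k)^{1/2}$.*

PROOF. Let $p\ge0$ be the least integer with $2^p\ge\nu$. For $l=0,\dots,p$, consider the partition into consecutive blocks of length $2^l$, the last block possibly being shorter. A block of level $l\ge1$ is a union of at most two blocks of level $l-1$.

Fix $A\in\mathscr A$ and apply Lemma B at each level. In each block $B$, divide the rows into clusters by assigning each row to a nearest member of $Z_B$.

STEP 1. *Approximation.* Let $A^{(-1)}$ be $A$ rounded down to multiples of $1/(k\nu)$. By (3), $|A-A^{(-1)}|^2\le K/k$. Given $A^{(l-1)}$, choose a representative $i^*$ in every cluster of every block $B$ of level $l$. For all $i$ in that cluster put

$$A^{(l)}_{iB}:=A^{(l-1)}_{i^*B},\qquad A^*_{iB}:=A_{i^*B}.$$

If each representative is drawn uniformly from its cluster, then

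$$E|A^*-A^{(l)}|^2=|A-A^{(l-1)}|^2,\qquad E|A-A^*|^2\le4\sum_{B,i}\delta_{iB}^2.$$

By Minkowski's inequality, some choice of representatives satisfies

$$|A-A^{(l)}|\le|A-A^{(l-1)}|+C(KL/k)^{1/2}.$$

Making such a choice at each level gives $|A-A^{(p)}|\le C(KL^3/k)^{1/2}$.

STEP 2. *Counting.* Number the clusters within each block. The matrix $A^{(p)}$ can be reconstructed from:

(i) the number of clusters in each block of each level;

(ii) for each cluster of level 0, its value, which is a multiple of $1/(k\nu)$;

(iii) for each cluster of level $l\ge1$, the numbers of the at most two clusters of level $l-1$, one in each sub-block, that contain its representative;

(iv) for each row and each block of level $p$, the number of its cluster.

By (3), item (i) has at most $(p+1)T\le CKL$ entries, and item (iv) has at most $n\lceil T/\nu\rceil\le2K$. By Lemma B, items (ii) and (iii) have at most $CkKL^2$ entries. Every entry takes at most $(ek\nu)^C$ values. This bounds the number of matrices $A^{(p)}$ that can occur. □

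PROOF OF THEOREM 1. The middle inequality is clear from Proposition 2.

STEP 1. *The upper bound.* Put $V:=KL^3$ and $u_0:=K/\sqrt{nT}$. Let $H(u)$ be the logarithm of the covering number of $\mathscr A$ at radius $u$. By (3), $V/u_0^2\le L^3\nu$, and the diameter of $\mathscr A$ is at most $\sqrt{nT}\le\nu u_0$.

For $u\ge u_0/2$, apply Lemma C with $k=\lceil CV/u^2\rceil$. Then $\log(ek\nu)\le CL$, so

$$\sqrt{H(u)}\le C(\sqrt V+V/u). \tag{6}$$

Fix $A\in\mathscr A$, and for $x>0$ put

$$W(x):=\sup\{\langle\varepsilon,A'-A\rangle:A'\in\mathscr A,\ |A'-A|\le x\}.$$

Restrict the supremum to a maximal $u_0$-separated subset containing $A$. This changes its expectation by at most $u_0E|\varepsilon|\le\sigma K$. Dudley's inequality [Vershynin (2018), Section 8.1] bounds the expected maximum over that subset by a constant times its entropy integral. With (6), this gives

$$EW(x)\le\sigma K+C\int_0^{\min\{x,\nu u_0\}}\sqrt{H(\max\{u,u_0\}/2)}\,du\le C(x\sqrt V+VL).$$

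Hence there is an $x_0$ with $x_0^2=CVL$ such that $EW(x)\le x^2/16$ for all $x\ge x_0$.

The definition of $\hat A$ gives $|\hat A-A|^2\le2\langle\varepsilon,\hat A-A\rangle$. Thus $x/2<|\hat A-A|\le x$ implies $W(x)\ge x^2/8$. As a function of $\varepsilon$, $W(x)$ has Lipschitz constant $x$. By Gaussian concentration, for $x\ge x_0$ this event has probability at most $\exp\{-x^2/(512\sigma^2)\}$. Summing over $x=2^sx_0$, $s\ge1$, yields

$$E|\hat A-A|^2\le x_0^2+C\le CKL^4.$$

STEP 2. *The lower bound.* Take $m$ and curves $g_1,\dots,g_r$, $r=\lfloor n/m^2\rfloor$, with $K$ incidences. Give each incidence a value $\omega_{ij}\in\{0,1\}$, and put $\omega_{ij}=0$ for all other pairs. Define

$$a_{ij}:=\frac1m\Big(\#\{h\in\{1,\dots,m\}:h<g_i(j)\}+\omega_{ij}\Big)\in[0,1]. \tag{7}$$

If $g_i(j)>g_{i'}(j)$, then $a_{ij}\ge a_{i'j}$. If $g_i(j)=g_{i'}(j)$, the two curves cross at $j$. In either case, a nonzero sign of $a_{ij}-a_{i'j}$ is also taken by $g_i-g_{i'}$ within distance $\frac13$ of $j$. So differences of rows of $(a_{ij})$ have at most $d-1$ sign changes.

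Repeat each row $m^2$ times and add zero rows until there are $n$. The resulting matrices belong to $\mathscr A$ and form a cube

$$A_0+\sum_{e=1}^K\omega_eE_e,\qquad\omega\in\{0,1\}^K,$$

with orthonormal matrices $E_e$. Under the uniform prior on $\omega$, the Bayes risk for the loss $|\tilde A-A|^2$ is $K\beta$. Here $\beta>0$ is the Bayes risk for estimating one fair bit observed with $N(0,\sigma^2)$ error.

Finally, estimators may be taken to have values in $[0,1]^{n\times T}$, and then their risk is continuous in $A$. The minimax risk is therefore unchanged when the set of mean matrices is replaced by its closure. Proposition 2 gives $R_d(n,T)\ge\beta K/(nT)$. □

PROOF OF THEOREM 2.

STEP 1. *The upper bound.* Pach and Sharir (1998) prove the following. Consider $r$ simple plane curves such that any two meet in at most $s$ points and at most $s$ of them pass through any $d$ points. Then their number of incidences with $P$ points is at most

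$$C(d,s)\big(P^{d/(2d-1)}r^{(2d-2)/(2d-1)}+P+r\big).$$

For straight lines this is the theorem of Szemerédi and Trotter (1983).

Apply this with $s=d-1$, $P=mT$ and $r\le n/m^2$. In the first term $m$ has the exponent $(4-3d)/(2d-1)<0$. For $m\le n^{1/3}$ we therefore get

$$I_d(r,T,m)\le C\big(n(T^d/n)^{1/(2d-1)}+n^{1/3}T+n\big).$$

For $m>n^{1/3}$ we have $I_d(r,T,m)\le rT\le n^{1/3}T$. Theorem 1 now gives the upper bound.

For the lower bound it suffices, as in the preceding proof, to find cubes with orthonormal edges in the closure of the mean matrices of $M_d^\infty$. After rescaling, $\mathscr R$ may be any compact cube in $\mathbb R^d$. Let $p_\theta$ be the polynomial of degree less than $d$ with coefficient vector $\theta$, and let $\Phi$ be the logistic distribution function.

STEP 2. *The term $n^{-2/3}$.* Let $m:=\lfloor n^{1/3}\rfloor$, and apply (7) to the curves $g_h\equiv h$, $h=1,\dots,m$. After repeating rows and adding zero rows, this gives a cube of dimension $mT$. Put $a_{0j}:=0$, so that $a_{0j}\le a_{1j}\le\dots\le a_{mj}$.

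Choose smooth functions $w_h>0$ with $\sum_hw_h\le1$ and with $w_h(t_j)$ arbitrarily close to $a_{hj}-a_{h-1,j}$. For $\lambda>0$ put

$$f(t,\theta):=\sum_{h=1}^mw_h(t)\,\Phi\big(\lambda(p_\theta(t)-h+\tfrac12)\big).$$

This is strictly increasing in $p_\theta(t)$, so $f\in M_d^\infty$. For large $\lambda$, the constant polynomials $0,1,\dots,m$ approximate the required rows. Hence $R_d^\infty\ge cm/n\ge cn^{-2/3}$.

STEP 3. *Cubes from polynomial incidences.* Let $\theta_1,\dots,\theta_n$ be distinct. Let $(x_j,y_j)$, $j\le T$, be distinct points with $x_1\le\dots\le x_T$. Suppose that $p_{\theta_i}(x_j)=y_j$ for $I$ pairs $(i,j)$. We claim that

$$R_d^\infty\ge cI/(nT). \tag{8}$$

Prescribe a sign for each of these $I$ pairs. The corresponding points $(x_j,\theta_i)$ are distinct, so there is a smooth function $\kappa(x,\theta)$ with these signs. Put

$$g(x,\theta):=p_\theta(x)+\eta\kappa(x,\theta)$$

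on $X\times\mathscr R$, where $X$ is a compact interval with all $x_j$ in its interior.

Suppose that $g(\cdot,\theta)-g(\cdot,\vartheta)$ has $d$ zeros in $X$. By Rolle's theorem, for each $l<d$ there is a $\xi_l\in X$ with

$$|p^{(l)}_{\theta-\vartheta}(\xi_l)|\le C'\eta|\theta-\vartheta|.$$

Taking $l=d-1,\dots,0$ in turn gives $|\theta-\vartheta|\le C''\eta|\theta-\vartheta|$. The constants $C'$ and $C''$ do not depend on $\eta$, $\theta$ or $\vartheta$. For small $\eta>0$, therefore, $\theta=\vartheta$.

For small $\eta>0$, the number $g(x_j,\theta_i)-y_j$ also has the prescribed sign at each of the $I$ pairs, and the sign of $p_{\theta_i}(x_j)-y_j$ at all others. Choose a smooth, strictly increasing $\varphi:J\to X$ with $\varphi(t_j)$ so close to $x_j$ that these signs persist. Choose a smooth function $y$ with $y(t_j)=y_j$. Then

$$f(t,\theta):=\Phi\big(\lambda\{g(\varphi(t),\theta)-y(t)\}\big)$$

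belongs to $M_d^\infty$. As $\lambda\to\infty$, its mean matrix tends to a binary matrix. The $I$ entries in question are arbitrary and the others are fixed. This proves (8).

STEP 4. *The remaining terms.* Taking $n$ distinct lines through one point in (8) gives $R_d^\infty\ge c/T$.

Put $q:=(T^d/n)^{2/(d(d+1))}$. It remains to show that $R_d^\infty\ge cq/T$ when $q\ge2d$. We use a grid construction in the manner of Elekes (2002). Let $a:=\lfloor q/(2d)\rfloor$, so that $1\le a\le T$, and let $b:=\lfloor T/a\rfloor\ge T/(2a)$.

Consider the polynomials $\sum_{l<d}\gamma_lx^l$ with integer coefficients $0\le\gamma_l<b/(da^l)$. Their number is at least

$$\frac{b^d}{d^d\,a^{d(d-1)/2}}\ge\frac{T^d}{(2d)^d\,a^{d(d+1)/2}}\ge n.$$

Each passes through $a$ points of the grid $\{1,\dots,a\}\times\{0,\dots,b-1\}$, which has at most $T$ points. Add arbitrary further points to make up $T$, and keep $n$ of the polynomials. Then (8) gives $R_d^\infty\ge ca/T\ge cq/T$. □
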